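# An exact asymptotic formula for zero-norm regularized optimization with correlated Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the optimal value of sparse optimization problems built from $n$ Gaussian observations in $\mathbb R^p$. The covariance is arbitrary subject to having eigenvalues bounded away from $0$ and $\infty$, and the sparsity $k$ satisfies $k=o(n)$ and $k\log(p/k)=O(n)$. The feasible set may be any set of $k$-sparse vectors in the unit ball, and the penalty any function bounded below. The criterion is either bounded and Lipschitz, or the quadratic criterion of sparse principal component analysis (PCA). We prove that, up to an error vanishing in probability, the optimal value equals a deterministic min-max expression: the best weighted union bound over nested supports. For zero-norm regularized PCA with a sparse signal block and banded Toeplitz noise, we evaluate this expression in closed form when $p/n\to\infty$, $\log p=o(n)$ and the penalty is $\gamma\log(p/n)/n$ with $\gamma>2$.

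**Keywords:** zero-norm; sphere constraint; sparse PCA; exact asymptotics; majorizing measure

## 1 Introduction

For a symmetric $p\times p$ matrix $A$ and $\nu>0$, consider

$$\min_{\|x\|=1}\big\{x^{\mathbb T}Ax+\nu\|x\|_0\big\}.\tag{1}$$

When $-A$ is the sample covariance $\frac1n\sum_jX_jX_j^{\mathbb T}$, this is sparse PCA. Wu, Pan and Bi [19] proved that the objective has the Kurdyka–Łojasiewicz property of exponent $1/2$, so that a proximal gradient method converges linearly to a critical point; see [5] for recent extensions. However, every unit eigenvector of a principal submatrix gives a critical point. The local theory therefore does not say what the optimal value is, or when a global minimizer recovers a principal component. Recovery was examined only numerically in [19].

We study these questions for the more general problem

$$\mathrm{OPT}:=\sup_{x\in\Omega}\Big\{\frac1n\sum_{j=1}^nf(y_j,\langle X_j,x\rangle)-R(x)\Big\},\tag{2}$$

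where $X_j\sim N(0,\Sigma)$, the $y_j$ are optional responses, and $\Omega$ consists of $k$-sparse vectors. The regime of interest is $k\log(p/k)\asymp n$, in which overfitting changes the value by a constant.

In this regime, weighted union bounds [2] give estimates, and majorizing measures [16] determine suprema of Gaussian processes only up to a constant factor. Gaussian comparison gives exact answers for convex problems [18]. The exact results for nonconvex sparse problems that we know of assume uncorrelated features and a particular objective. Cai, Jiang and Li [4] treat the extreme eigenvalues of $k\times k$ minors of a white Wishart matrix for fixed $k$ or $k=o((\log p)^{1/3}/\log\log p)$. Dong et al. [6] obtain the restricted isometry threshold for fixed $k$, while Bah and Tanner [1] give upper bounds in our regime. Regression with binary or i.i.d. discrete coefficients is analyzed in [8, 12, 15]. For dense vectors and $\Sigma=I$, the values reached by certain classes of algorithms are studied in [10, 13].

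Our main contribution is a formula for (2) with error $o(1)$ that needs no convexity, symmetry or product structure. It holds for every $\Sigma$ with spectrum in a fixed interval $[1/K,K]$, every set $\Omega$ of $k$-sparse vectors in the unit ball and every $R$ bounded below, provided that $k=o(n)$ and $k\log(p/k)=O(n)$. Theorem 3.1 covers bounded Lipschitz $f$ with responses depending on at most $k$ features, and Theorem 4.1 covers $f(z)=z^2$. The formula says that the only obstructions to a large value are union bounds, applied along a chain of subsets of the support with optimally chosen weights. We then evaluate it for (1) with banded Toeplitz noise (Theorem 4.2). For a flat spike in white noise and a range of penalties, we obtain the recovery threshold and limiting overlap of the global minimizers (Corollary 4.1).

Several ideas come from elsewhere. The recursion in the formula is that of Parisi, as in Guerra's bound [9]. A minimum over chains appears in the nonhierarchical random energy model of Bolthausen and Kistler [3]. The principle that first-moment obstructions on substructures are the only ones is that of expectation thresholds [7], and our planting argument is inspired by [14]. Correlations are handled by an argument in the style of Kleitman and Winston [11].

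## 2 Notations and preliminaries

Throughout, $G$ is a standard normal variable, $K\ge1$ is a constant, and all other problem data may depend on $n\to\infty$. Let $\mathcal U$ be the family of subsets of $\{1,\dots,p\}$ with at most $k$ elements.

**Assumption 2.1**

- **(A1)** The $(y_j,X_j)$ are independent copies of $(y,X)$, where $X\sim N(0,\Sigma)$ and $K^{-1}I\preceq\Sigma\preceq KI$. For a deterministic, possibly empty, set $S_0$, the response $y$ is conditionally independent of $X$ given $X_{S_0}$.
- **(A2)** $1\le k=o(n)$ and $\log|\mathcal U|\le Kn$.
- **(A3)** $\Omega$ is nonempty, and each $x\in\Omega$ satisfies $\|x\|\le1$ and $S(x):=S_0\cup\mathrm{supp}(x)\in\mathcal U$. The function $R:\Omega\to\mathbb R$ is bounded below.
- **(A4)** $f$ is measurable, $|f|\le K$, and $f(y,\cdot)$ is $K$-Lipschitz.

The graph of $R$ is separable, so (2) is a countable supremum. Write $X=\Sigma^{1/2}g$ and $X_j=\Sigma^{1/2}g_j$, and let $Z$ have rows $g_j$. Let $a_i$ be the columns of $\Sigma^{1/2}$, let $V_U=\mathrm{span}\{a_i:i\in U\}$, and let $P_U$ be the orthogonal projection onto $V_U$. The usual tail bound for Gaussian matrices gives, for $k\le n$,

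$$\mathbb P(\Gamma\ge2+t)\le e^{Kn-nt^2/2},\qquad\text{where }\Gamma:=\max_{U\in\mathcal U}\|ZP_U\|/\sqrt n.\tag{3}$$

### 2.1 The recursion along a chain

For a temperature $\tau>0$ and a variance $h\ge0$, put

$$\mathsf T_{\tau,h}F(y,z):=\tau\log\mathbb E\exp\big(F(y,z+\sqrt hG)/\tau\big).$$

Let $\mathsf K_{\tau,h}F(y,z)$ be the relative entropy, with respect to $N(0,1)$, of the law of $G$ tilted by $\exp(F(y,z+\sqrt hG)/\tau)$. The following facts are verified in Appendix A.

**Lemma 2.1** *Let $F$ satisfy (A4).*

**(i)** *$\mathsf T_{\tau,h}$ is monotone, commutes with adding constants, preserves (A4), and satisfies $\mathsf T_{\tau,h}\mathsf T_{\tau,h'}=\mathsf T_{\tau,h+h'}$. The function $\mathsf T_{\tau,h}F$ is nonincreasing in $\tau$ and $Ke^{2K/\tau}$-Lipschitz in $\sqrt h$, and*
$$0\le\mathsf T_{\tau,h}F(y,z)-\mathbb EF(y,z+\sqrt hG)\le K^2/(2\tau).$$

**(ii)** *$-\partial_\tau\mathsf T_{\tau,h}F=\mathsf K_{\tau,h}F\in[0,2K/\tau]$, and $\mathsf K_{\tau',h}F\le(\tau/\tau')^2e^{2K|1/\tau-1/\tau'|}\,\mathsf K_{\tau,h}F$.*

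A *chain* for $x\in\Omega$ is a sequence $S_0=U_0\subseteq U_1\subseteq\dots\subseteq U_M=S(x)$, with repetitions allowed. Set

$$w_l:=P_{U_l}\Sigma^{1/2}x,\qquad\Delta_l:=w_l-w_{l-1},\qquad\sigma_l:=\|\Delta_l\|,\qquad z_l:=\langle g,w_l\rangle.$$

Thus $z_l=\mathbb E[\langle X,x\rangle\mid X_{U_l}]$ and $z_M=\langle X,x\rangle$. Given temperatures $\tau_1\ge\dots\ge\tau_M>\tau_{M+1}:=0$, define

$$F_M:=f,\qquad F_{l-1}:=\mathsf T_{\tau_l,\sigma_l^2}F_l,\qquad\mathcal E:=\mathbb EF_0(y,z_0).\tag{4}$$

The factor $\psi_l:=\exp\{[F_l(y,z_l)-F_{l-1}(y,z_{l-1})]/\tau_l\}$ has conditional mean one given $(y,P_{U_{l-1}}g)$. The *Gibbs law* $\mu$ has density $\psi_1\cdots\psi_M$ with respect to the law of $(y,g)$. By telescoping,

$$\mathbb E_\mu f(y,z_M)=\mathcal E+\sum_l\tau_l\kappa_l,\qquad\kappa_l:=\mathbb E_\mu\log\psi_l\ge0.\tag{5}$$

More generally, let $Q$ be any law for $(y,z_0,\dots,z_M)$ that keeps the original law of $(y,z_0)$. Let $H_l$ be the relative entropy of its $(y,z_0,\dots,z_l)$-marginal with respect to the original one. The Gibbs variational inequality at each level and the chain rule give

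$$\mathbb E_Qf(y,z_M)\le\mathcal E+\sum_l(\tau_l-\tau_{l+1})H_l.\tag{6}$$

### 2.2 The variational functional

A *prior* is the law $\pi$ of a random set $S\in\mathcal U$ containing $S_0$. A finitely supported probability measure on $\Omega$ is also regarded as a prior, through the law of $S(x)$. Its cost function is

$$c(U)=c_\pi(U):=-\log\max\{\pi(U\subseteq S),\,1/|\mathcal U|\}.$$

This function is nondecreasing, vanishes at $S_0$, is at most $Kn$, and satisfies

$$\sum_{U\in\mathcal U}e^{-c(U)}\le2^k+1,\qquad e^{c(U)}\pi(U\subseteq S)\le1.\tag{7}$$

**Definition 2.1** *For $x\in\Omega$ and a prior $\pi$, let*

$$\mathcal P_\pi(x):=\inf\Big\{\mathcal E+\frac1n\sum_{l=1}^M\tau_l\big[c(U_l)-c(U_{l-1})\big]\Big\},\tag{8}$$

*where the infimum is over all $M$, all chains for $x$ and all temperatures. Set*

$$\mathcal V:=\inf_\pi\sup_{x\in\Omega}\{\mathcal P_\pi(x)-R(x)\},\qquad\mathcal V':=\sup_\pi\mathbb E_{x\sim\pi}\{\mathcal P_\pi(x)-R(x)\}.$$

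*In $\mathcal V$, $\pi$ ranges over priors. In $\mathcal V'$, it ranges over finitely supported probability measures on $\Omega$.*

The sum in (8) also equals $\sum_l(\tau_l-\tau_{l+1})c(U_l)$. For $0<\varepsilon<1/(4K)$, consider the grid

$$\tau_l=\varepsilon+(M-l)\delta\quad(1\le l\le M),\qquad\tau_1=1/\varepsilon,\tag{9}$$

with $M$ so large that $\delta\le\varepsilon$. Let $\mathcal P^\varepsilon_\pi(x)$ be the minimum in (8) over chains, with these fixed temperatures.

**Lemma 2.2** *Under Assumption 2.1, $\mathcal P_\pi\le\mathcal P_\pi^\varepsilon\le\mathcal P_\pi+2K^2\varepsilon$. Consequently $\mathcal P_\pi(x)$ is continuous in $\pi$.*

**Proof:** Take any chain and temperatures. Lower the temperatures exceeding $1/\varepsilon$ to $1/\varepsilon$. They form an initial segment, so by Lemma 2.1(i) this increases $\mathcal E$ by at most $K^2\varepsilon/2$. Round the others up to the grid, which does not increase $\mathcal E$. The second term in (8) increases by at most $\varepsilon c(S(x))/n\le K\varepsilon$. Finally, merge levels of equal temperature and repeat sets at unused temperatures. Continuity follows because $\mathcal P^\varepsilon_\pi(x)$ is a finite minimum of continuous functions of $\pi$. □

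## 3 Exact asymptotics of the optimal value

Assumption 2.1 is in force in this section. We first show that, along a minimizing chain, the cost of each intermediate set nearly covers the relative entropy that the Gibbs law places on it. For $0\le s\le\sigma_l^2$, write

$$F_{l,s}:=\mathsf T_{\tau_l,\sigma_l^2-s}F_l,\qquad\kappa_l(s):=\mathbb E_\mu\big[\mathsf K_{\tau_l,s}F_{l,s}(y,z_{l-1})\big].$$

Note that $\kappa_l(\sigma_l^2)=\kappa_l$.

**Lemma 3.1** *If $M$ is large enough in terms of $K$ and $\varepsilon$, every chain attaining $\mathcal P_\pi^\varepsilon(x)$ has the following properties.*

**(i)** *For $2\le l\le M$ and $U_{l-1}\subseteq U\subseteq U_l$,*
$$c(U)-c(U_{l-1})\ge(1-\varepsilon)\,n\,\kappa_l(\|P_U\Delta_l\|^2).$$

**(ii)** *$\mathbb E_\mu f(y,z_M)\ge\mathcal P^\varepsilon_\pi(x)-3K\varepsilon$.*

**Proof:** Here $O(\cdot)$ depends only on $K$ and $\varepsilon$, not on $M$. Suppose that a bounded function $\chi$ of constant sign is added to $F_{l-1}$, and that $F_{l-2},\dots,F_0$ are recomputed. Then $\mathcal E$ changes by

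$$e^{O(\|\chi\|_\infty)}\,\mathbb E_\mu\chi(y,z_{l-1}).\tag{10}$$

Indeed, along $F_{l-1}+a\chi$ with $0\le a\le1$, the derivative of $\mathcal E$ is the mean of $\chi$ under the corresponding Gibbs law. Each $F_i$ with $i\le l-1$ moves by at most $\|\chi\|_\infty$. The numbers $1/\tau_i$ increase and are at most $1/\varepsilon$, so summation by parts shows that $\log(\psi_1\cdots\psi_{l-1})$ moves by at most $2\|\chi\|_\infty/\varepsilon$. This proves (10).

**(i)** Replace $U_{l-1}$ by $U$, and put $s=\|P_U\Delta_l\|^2$. The second term in (8) rises by $\delta[c(U)-c(U_{l-1})]/n$. Variance $s$ moves from level $l$ to level $l-1$. By the semigroup property, this amounts to replacing $F_{l-1}=\mathsf T_{\tau_l,s}F_{l,s}$ by $\mathsf T_{\tau_l+\delta,s}F_{l,s}$. By Lemma 2.1(ii), the difference is

$$\chi=-\delta(1+O(\delta))\,\mathsf K_{\tau_l,s}F_{l,s},\qquad\|\chi\|_\infty=O(\delta).$$

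By (10), $\mathcal E$ falls by $\delta(1+O(\delta))\kappa_l(s)$. Minimality gives (i) for small $\delta$.

**(ii)** For $1\le l<M$, replace $U_l$ by $U_{l-1}$. The second term in (8) falls by $\delta[c(U_l)-c(U_{l-1})]/n$. The function $F_{l-1}$ becomes $\mathsf T_{\tau_l-\delta,\sigma_l^2}F_l$, so $\mathcal E$ rises by $\delta(1+O(\delta))\kappa_l$. Hence $c(U_l)-c(U_{l-1})\le(1+\varepsilon)n\kappa_l$ for small $\delta$. Since $\tau_M=\varepsilon$,

$$\mathcal P^\varepsilon_\pi(x)\le\mathcal E+(1+\varepsilon)\sum_l\tau_l\kappa_l+K\varepsilon.$$

Now apply (5), which also gives $\sum_l\tau_l\kappa_l\le2K$. □

From now on, $M$ is fixed by Lemma 3.1. Constants $C$ depend only on $K$ and $\varepsilon$, and all $o(\cdot)$ terms are uniform in $x$ and $\pi$. Put $\rho:=(k/n)^{1/5}$. Then $\rho\to0$ and $k/\rho^4=o(n)$. A set of diameter at most $C$ in a space of dimension at most $Ck$ contains a $\rho$-net of size $e^{o(n)}$.

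**Proposition 3.1** *For each prior $\pi$, with probability $1-o(1)$,*

$$\frac1n\sum_jf(y_j,\langle X_j,x\rangle)\le\mathcal P_\pi^\varepsilon(x)+3\varepsilon\qquad\forall x\in\Omega.$$

**Proof:** Fix $l\ge1$ and $U\in\mathcal U$ containing $S_0$. Consider tuples $(w_0,\Delta_1,\dots,\Delta_l,\sigma_{l+1},\dots,\sigma_M)$ whose entries have norm at most $\sqrt K$. We require that $w_0\in V_{S_0}$, and that the $\Delta_i\in V_U$ be orthogonal to each other and to $V_{S_0}$. Each tuple determines

$$D_l:=\sum_{j=1}^n\log(\psi_1\cdots\psi_l)(y_j,g_j),\qquad\mathbb Ee^{D_l}=1.$$

By Lemma 2.1(i), $D_l$ is $Cn(1+\Gamma)$-Lipschitz in the tuple. Apply Markov's inequality on a $\rho$-net and sum over $U$ using (7). Together with (3), this gives, with probability $1-o(1)$,

$$D_l\le c(U)+2\varepsilon^2n\quad\text{for all }l,\ U\text{ and tuples}.$$

Similarly, Hoeffding's inequality on a net of the tuples $(w_0,\sigma_1,\dots,\sigma_M)$ shows that $\frac1n\sum_jF_0(y_j,\langle g_j,w_0\rangle)\le\mathcal E+\varepsilon$ for all of them, with probability $1-o(1)$. For any $x$ and any chain, telescoping gives

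$$\sum_jf(y_j,\langle X_j,x\rangle)=\sum_jF_0(y_j,\langle g_j,w_0\rangle)+\sum_l(\tau_l-\tau_{l+1})D_l.$$

Use the bounds above with $U=U_l$, and recall that $\tau_1=1/\varepsilon$. □

For the reverse inequality, correlations cause a difficulty: vectors with disjoint supports need not be orthogonal. The next lemma shows that a fixed vector interacts with all supports through a short list of sets.

**Lemma 3.2** *For each $u\in\mathbb R^p$ with $\|u\|^2\le K$, there is a family $\mathcal L(u)\subseteq\mathcal U$ of size $e^{o(n)}$, uniformly in $u$, with the following property. Every $S\in\mathcal U$ contains some $U\in\mathcal L(u)$ with $\|P_Su-P_Uu\|\le\rho$.*

**Proof:** By (A1), for every index set $J$ and vector $r$,

$$K^{-1}\|P_Jr\|^2\le\sum_{i\in J}\langle a_i,r\rangle^2\le K\|P_Jr\|^2.\tag{11}$$

Given $S$, start from $U=\emptyset$. As long as $r:=u-P_Uu$ satisfies $\|P_Sr\|>\rho$, replace $U$ by $U\cup(S\cap W)$, where

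$$W:=\{i:\langle a_i,r\rangle^2\ge\rho^2/(2Kk)\}.$$

By (11), $|W|\le2K^3k/\rho^2$. Since $|S|\le k$, (11) also gives $\sum_{i\in S\cap W}\langle a_i,r\rangle^2\ge\rho^2/(2K)$. Each step therefore reduces $\|r\|^2$ by at least $\rho^2/(2K^2)$, and there are at most $2K^3/\rho^2$ steps.

The set $W$ depends only on $u$ and the current $U$, so a step has at most $2^{|W|}$ outcomes as $S$ varies. The possible final sets form a family of size at most $2^{1+4K^6k/\rho^4}=e^{o(n)}$. □

**Proposition 3.2** *There is a constant $C_K$ depending only on $K$ such that, for every finitely supported probability measure $\pi$ on $\Omega$,*

$$\mathbb E\,\mathrm{OPT}\ge\mathbb E_{x\sim\pi}\{\mathcal P_\pi(x)-R(x)\}-C_K\varepsilon-o(1).$$

**Proof:** We plant a random $x\sim\pi$ in the data one level at a time, and show that no level changes $\mathbb E\,\mathrm{OPT}$ by more than $o(1)$.

**Step 1: the tilts.** For each $x$ in the support of $\pi$, fix a minimizing chain. For $v\perp V_{U_{l-1}}$ with $\|v\|\le\sigma_l$, define

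$$\psi_l[v]:=\exp\big\{[F_{l,\|v\|^2}(y,z_{l-1}+\langle g,v\rangle)-F_{l-1}(y,z_{l-1})]/\tau_l\big\}.$$

Then $\psi_l[\Delta_l]=\psi_l$, $\psi_l[0]=1$ and $|\log\psi_l[v]|\le C$. Lemma 2.1(i) gives, under the original law,

$$\mathbb E\big[\psi_l[v]\mid y,P_Ug\big]=\psi_l[P_Uv]\qquad(U\supseteq U_{l-1}),\tag{12}$$

$$\big|\log\psi_l[v]-\log\psi_l[v']\big|\le C\big(|\langle g,v-v'\rangle|+\|v-v'\|^{1/2}\big).\tag{13}$$

Lemma 3.1(i) does not cover level $1$, so we omit that tilt. Let $\mu'$ have density $\psi_2\cdots\psi_M$. Since $|\log\psi_1|\le2K\varepsilon$, we have $e^{-2K\varepsilon}\le d\mu'/d\mu\le e^{2K\varepsilon}$.

Put $m:=\lfloor(1-\varepsilon)e^{-2K\varepsilon}n\rfloor$. Let $l\ge2$, $U_{l-1}\subseteq U\subseteq U_l$ and $s=\|P_U\Delta_l\|^2$. By (12),

$$\mathbb E_{\mu'}\log\psi_l[P_U\Delta_l]=\mathbb E_{\mu'}\mathsf K_{\tau_l,s}F_{l,s}(y,z_{l-1})\le e^{2K\varepsilon}\kappa_l(s).$$

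Lemma 3.1 now gives the following inequalities, so far without the $o(\cdot)$ terms:

$$m\,\mathbb E_{\mu'}\log\psi_l[P_U\Delta_l]\le c(U)-c(U_{l-1})+o(n),\tag{14}$$

$$\mathbb E_{\mu'}f(y,\langle X,x\rangle)\ge\mathcal P_\pi(x)-7K^2\varepsilon-o(1).\tag{15}$$

Next we discretize. Round $w_0$ to a fixed $\rho$-net of the ball of radius $\sqrt K$ in $V_{S_0}$. Round each $\sigma_l$ down to a multiple of $\rho$. Round the direction of each nonzero $\Delta_l$ to a fixed $\rho$-net of the unit sphere of $V_{U_l}\cap V_{U_{l-1}}^\perp$. This preserves orthogonality.

Henceforth $w_l,\Delta_l,\sigma_l,F_l,\psi_l$ and $\mu'$ are computed from the rounded data. The expectations in (14) and (15) are integrals, under the original law, of products of a bounded number of bounded factors. By Lemma 2.1(i), each factor moves by $O(\rho^{1/2})$ in $L^1$. Hence (14) and (15) remain valid.

For $1\le l\le M$, let *model $l$* be the following experiment. Draw $x\sim\pi$, and then draw independent observations. The first $m$ have density $\psi_2\cdots\psi_l$, and the others have the original law. Write $\mathbb E_l$ for its expectation. Model $1$ produces the original data. Evaluating (2) at the planted $x$ and using (15), we obtain

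$$\mathbb E_M\mathrm{OPT}\ge\mathbb E_{x\sim\pi}\{\mathcal P_\pi(x)-R(x)\}-C_K\varepsilon-o(1).$$

It remains to prove $\mathbb E_l\mathrm{OPT}-\mathbb E_{l-1}\mathrm{OPT}=o(1)$ for each $2\le l\le M$.

**Step 2: reduction to an entropy bound.** Fix $l$, write $B=U_{l-1}$, and set

$$N(x):=(U_0,\dots,U_{l-1};\ w_0,\Delta_1,\dots,\Delta_{l-1};\ \sigma_1,\dots,\sigma_M).$$

For a given $B$, the variable $N$ takes at most $e^{o(n)}$ values. It determines all the $F_i$, the factors $\psi_2,\dots,\psi_{l-1}$ and the map $v\mapsto\psi_l[v]$. Let $\mathbb E'$ denote averaging over a fresh $x'\sim\pi(\cdot\mid N)$, whose $l$-th increment is $\Delta_l'$. Put

$$\overline L:=\mathbb E'\prod_{j\le m}\psi_l[\Delta'_l](y_j,g_j).$$

The triple $(N,(y_j)_j,ZP_B)$ has the same law in models $l-1$ and $l$. Given this triple, $Z(I-P_B)$ is standard Gaussian in model $l-1$. In model $l$ it has density $\overline L$ with respect to that Gaussian law.

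By Talagrand's transport inequality [17], the mean of an $a$-Lipschitz function changes by at most $a\sqrt{2H}$ when a standard Gaussian law is replaced by a law of relative entropy $H$. For fixed responses, OPT is $K^{3/2}n^{-1/2}$-Lipschitz in $Z$ for the Frobenius norm. Therefore

$$|\mathbb E_l\mathrm{OPT}-\mathbb E_{l-1}\mathrm{OPT}|\le K^{3/2}\big(2\,\mathbb E_l\log\overline L\,/\,n\big)^{1/2}.\tag{16}$$

**Step 3: the entropy is $o(n)$.** In model $l$, condition on $x$, the responses and $ZP_{U_l}$, where $U_l$ belongs to the chain of $x$. The rest of $Z$ is standard Gaussian. By Jensen's inequality and (12),

$$\mathbb E_l\log\overline L\le\mathbb E_l\log\mathbb E'\prod_{j\le m}\psi_l[P_{U_l}\Delta_l'](y_j,g_j).\tag{17}$$

Given $x$, let $\Lambda(v):=\mathbb E_{\mu'}\log\psi_l[v]$ for $v\in V_{U_l}\cap V_B^\perp$ with $\|v\|\le\sigma_l$. This is also the mean for a tilted observation in model $l$, because the later factors integrate to one. Given $x$, the data have density at most $e^{Cn}$, so (3) implies $\mathbb E_l[\Gamma\mid x]\le C$. Hoeffding's inequality on a $\rho$-net and (13) now give

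$$\mathbb E_l\sup_v\Big|\sum_{j\le m}\log\psi_l[v](y_j,g_j)-m\Lambda(v)\Big|=o(n).\tag{18}$$

Let $\mathcal L':=\{U\cup B:U\in\mathcal L(\Delta'_l)\}$. This family depends only on $x'$. By Lemma 3.2, it contains some $U$ with $B\subseteq U\subseteq U_l$ and $\|P_{U_l}\Delta_l'-P_U\Delta_l'\|\le\rho$.

By (12), both $\psi_l[P_U\Delta_l']$ and $\psi_l[P_U\Delta_l]$ are conditional densities for $P_Ug$ given $(y,P_Bg)$, relative to the Gaussian one. The second is the true density under $\mu'$. Using (13), the nonnegativity of relative entropy and (14), in this order, we get

$$\begin{aligned}m\Lambda(P_{U_l}\Delta'_l)&\le m\Lambda(P_U\Delta_l')+o(n)\\&\le m\Lambda(P_U\Delta_l)+o(n)\le c(U)-c(B)+o(n).\end{aligned}\tag{19}$$

Let $q(U\mid N)$ be the probability over $x'$ that $U\in\mathcal L'$. Then $\sum_Uq(U\mid N)\le e^{o(n)}$. By (17)–(19) and Jensen's inequality,

$$\mathbb E_l\log\overline L\le o(n)+\log\mathbb E_{x\sim\pi}\sum_{U\subseteq S(x)}q(U\mid N(x))\,e^{c(U)-c(B)}.$$

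Both parts of (7) bound the last expectation:

$$\sum_Ne^{-c(B)}\sum_Uq(U\mid N)\,e^{c(U)}\,\pi\big(N(x)=N,\ U\subseteq S(x)\big)\le e^{o(n)}\sum_{B\in\mathcal U}e^{-c(B)}\le e^{o(n)}.$$

Thus $\mathbb E_l\log\overline L=o(n)$, and (16) completes the proof. □

**Theorem 3.1** *Under Assumption 2.1, $\mathrm{OPT}-\mathcal V\to0$ in probability and $\mathcal V'-\mathcal V\to0$.*

**Proof:** Changing one observation changes OPT by at most $2K/n$. By the bounded differences inequality, $\mathrm{OPT}-\mathbb E\,\mathrm{OPT}\to0$ in probability. Since $\varepsilon$ is arbitrary, Lemma 2.2 and Propositions 3.1 and 3.2 give

$$\mathcal V'-o(1)\le\mathbb E\,\mathrm{OPT}\le\mathcal V+o(1).$$

It suffices to show $\mathcal V\le\mathcal V'$. The sets $\mathcal C_x:=\{\pi:\mathcal P_\pi(x)-R(x)\le\mathcal V'\}$ are closed by Lemma 2.2. Every finitely supported $\pi$ on $\Omega$ belongs to $\mathcal C_x$ for some $x$ in its support.

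The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets indexed by the vertices of a simplex have a common point if each face is covered by the sets of its vertices. Applied to the probability measures on a finite subset of $\Omega$, it shows that any finitely many $\mathcal C_x$ intersect. The set of priors is compact, so some prior lies in all the $\mathcal C_x$. Hence $\mathcal V\le\mathcal V'$. □

**Remark 3.1** Since $\Omega$ is arbitrary, the theorem also locates the optimizers. If the value $\mathcal V$ of a subset of $\Omega$ stays below that of $\Omega$ by a fixed amount, then with probability tending to one the subset contains no optimizer.

## 4 Zero-norm regularized sparse PCA

### 4.1 The quadratic criterion

For $f(z)=z^2$, the recursion (4) is explicit. Put $r_M:=1$ and $r_{l-1}:=r_l-2\sigma_l^2/\tau_l$. If $r_0\le0$, then $\mathcal E=+\infty$. Otherwise $F_l(z)=z^2/r_l+\mathrm{const}$, and

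$$\mathcal E=\frac{\|w_0\|^2}{r_0}+\sum_{l=1}^M\frac{\tau_l}2\log\frac{r_l}{r_{l-1}}.\tag{20}$$

In this case the Gibbs law is centered Gaussian. Under it, $z_l/r_l$ is a martingale whose increments have variance $\sigma_l^2/(r_lr_{l-1})$. In particular, $\mathbb E_\mu z_M^2\le K/r_0^2$. Relations (5) and (6) remain valid.

**Theorem 4.1** *Under (A1)–(A3), the conclusions of Theorem 3.1 also hold for $f(z)=z^2$.*

**Proof:** Theorem 3.1 applies to $f_b:=\min(z^2,b)$, with a larger constant. Mark the corresponding quantities with a superscript $b$. It suffices to show that OPT and $\mathcal P_\pi(x)$ are approximated as $b\to\infty$, uniformly in large $n$.

Clearly $\mathrm{OPT}^b\le\mathrm{OPT}$. Choose a $1/n$-optimal point $\hat x$ of the quadratic problem as a measurable function of $Z^{\mathbb T}Z$. Given $Z^{\mathbb T}Z$, rotation invariance shows that $(\langle X_j,\hat x\rangle)_j$ is uniform on a sphere of radius at most $\sqrt{Kn}\,\Gamma$. Since $(z^2-b)_+\le z^4/b$,

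$$\mathbb E(\mathrm{OPT}-\mathrm{OPT}^b)\le1/n+3K^2\,\mathbb E\Gamma^4/b,$$

and $\mathbb E\Gamma^4$ is bounded by (3).

Also $\mathcal P^b_\pi\le\mathcal P_\pi\le6K^2$, where the last bound uses one level with $\tau_1=4K$. Fix $\eta>0$ and take any chain and temperatures. Raise all temperatures to at least $\eta$. This increases the expression in (8) for $f_b$ by at most $K\eta$.

Let $r_*:=e^{-12K^2/\eta}$, and let $a\ge1$ be the smallest number for which the temperatures $a\tau$ give $r_0\ge r_*$. Their quadratic Gibbs law has $\mathbb E_\mu z_M^2\le K/r_*^2$. Use this law in (6) for $f_b$, and apply (5). For $b$ large in terms of $K$ and $\eta$, we obtain

$$\mathcal E^b(\tau)\ge\mathcal E^b(a\tau)\ge\mathcal E(a\tau)-\mathbb E_\mu(z_M^2-b)_+\ge\mathcal E(a\tau)-\eta.$$

If $a>1$, then (20) gives $\mathcal E(a\tau)\ge\frac\eta2\log(1/r_*)=6K^2$. So, whether $a=1$ or $a>1$, the expression in (8) for $f_b$ is at least $\mathcal P_\pi(x)-\eta$. Therefore $\mathcal P^b_\pi\ge\mathcal P_\pi-(K+1)\eta$. □

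### 4.2 A closed form for stationary noise

Assume that $L:=\log(p/n)\to\infty$ and $\log p=o(n)$. Let $\nu=\gamma L/n$ with a fixed $\gamma>2$. Let $\Sigma$ have spectrum in $[1/K,K]$ and two diagonal blocks. The signal block is arbitrary and is indexed by a set $S_0$ of size $O(n/L)$. The noise block is a section of a fixed infinite symmetric Toeplitz matrix with unit diagonal and bandwidth $d$.

Let $\lambda_m$ be the largest eigenvalue among the $m\times m$ principal submatrices of this Toeplitz matrix, and let $\lambda_\infty:=\sup_m\lambda_m$. For $u,\lambda\ge\lambda_\infty$, define

$$\varphi(u):=\inf_{m\ge1}m\Big(\frac1{\lambda_m}-\frac1u\Big),\qquad\Psi(\lambda):=\lambda+\int_\lambda^\infty\Big(1-\frac\gamma2\varphi(u)\Big)_+du.$$

Since $\lambda_m\le m$, we have $\varphi(u)\ge1-\lambda_\infty/u$, so the integral is finite. Since $\varphi$ is nondecreasing, $\Psi(\lambda)=\max_{\omega\ge\lambda}\{\omega-\frac\gamma2\int_\lambda^\omega\varphi\}$. For $J\subseteq S_0$, let $\lambda(J):=\max\{\lambda_{\max}(\Sigma_{JJ}),\lambda_\infty\}$, with $\lambda(\emptyset):=\lambda_\infty$.

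**Theorem 4.2** *Under these assumptions, the optimal value of (1) with $A=-\frac1n\sum_jX_jX_j^{\mathbb T}$ equals*

$$\min_{J\subseteq S_0}\big\{\nu|J|-\Psi(\lambda(J))\big\}$$

*up to an error tending to zero in probability.*

**Proof:** We study the negative of the optimal value, which is (2) with $f=z^2$ and $R=\nu\|\cdot\|_0$. By Appendix B, we may restrict to $\|x\|_0=O(n/L)$, so Theorem 4.1 applies.

Fix an integer $m_0\ge\lambda_\infty$. Define $\overline\varphi$ by restricting the infimum in $\varphi$ to $m\le m_0$. Define $\underline\varphi$ in the same way, but with $\lambda_{m_0}$ replaced by $\lambda_\infty$. Both are at least $1-\lambda_\infty/u$, and both tend to $\varphi$ on $(\lambda_\infty,\infty)$ as $m_0\to\infty$. By dominated convergence, the corresponding versions of $\Psi$ converge uniformly to $\Psi$.

**Upper bound.** Split a set of noise indices into *clusters*, which are maximal runs with consecutive gaps at most $d$. Distinct clusters are uncorrelated. A set with $N$ clusters is specified by their first points and a word of length at most $k$ in $d+1$ letters. The number of such sets is therefore at most

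$$\binom pN(k+1)(d+1)^k\le e^{NL+o(n)}.$$

Choose $N$ uniformly among its possible values, choose such a set uniformly, and adjoin $S_0$. For the resulting prior, $c(U)\le NL+o(n)$ whenever $U\setminus S_0$ has $N$ clusters.

Given $x$, let $J=S_0\cap\mathrm{supp}(x)$ and $\lambda=\lambda(J)$. Put $m_l=m_0+1-l$ and $\tau_l=\gamma m_l$ for $1\le l\le m_0$. At level $1$, add the clusters of size at least $m_0$. At level $l>1$, add those of size $m_l$. The second term in (8) is then at most $\nu(\|x\|_0-|J|)+o(1)$.

Let $s_l$ be the squared norm of $x$ on level $l$, with $s_0=\|x_{S_0}\|^2$. Then $\|w_0\|^2\le\lambda s_0$ and $\sigma_l^2\le\lambda_{m_l}s_l$, where $\lambda_{m_0}$ is read as $\lambda_\infty$. In particular, $r_0\ge1-2/\gamma>0$. Put $\omega=\lambda/r_0$. Using $s_0=1-\sum_{l\ge1}s_l$ and $s_l\ge\gamma m_l(r_l-r_{l-1})/(2\lambda_{m_l})$ in (20), we get

$$\mathcal E\le\omega-\frac\gamma2\sum_l\int_{\omega r_{l-1}}^{\omega r_l}m_l\Big(\frac1{\lambda_{m_l}}-\frac1u\Big)du\le\omega-\frac\gamma2\int_\lambda^\omega\underline\varphi.\tag{21}$$

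This gives the required upper bound on $\mathcal V$.

**Lower bound.** Take an optimal $J$, and pass to a subsequence along which $\lambda(J)\to\lambda$. There is a unit vector $x^0$ with $(x^0)^{\mathbb T}\Sigma x^0\to\lambda$ and $\nu\|x^0\|_0\le\nu|J|+o(1)$. Indeed, take a leading eigenvector either of $\Sigma_{JJ}$ or of a slowly growing window of noise indices. In the latter case, add that window to $S_0$.

Let $\omega\ge\lambda$ maximize $\omega-\frac\gamma2\int_\lambda^\omega\overline\varphi$. If $\omega=\lambda$, the vector $x^0$ suffices. Otherwise $\frac\gamma2\overline\varphi(\omega)=1$. The function

$$u\overline\varphi(u)=\min_{m\le m_0}(mu/\lambda_m-m)$$

is a lower envelope of lines. Hence there are $\lambda=u_0<\dots<u_M=\omega$ and $m_1>\dots>m_M$ such that $m_l$ is minimizing on $[u_{l-1},u_l]$. Set

$$r_l=u_l/\omega,\qquad\tau_l=\gamma m_l,\qquad\sigma_l^2=\tau_l(r_l-r_{l-1})/2,\qquad s_l=\sigma_l^2/\lambda_{m_l}.$$

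Then $\sum_{l\ge1}s_l=\frac\gamma{2\omega}[\omega\overline\varphi(\omega)-\lambda\overline\varphi(\lambda)]\le1$. Put $s_0=1-\sum_{l\ge1}s_l$, $t_0=s_0(x^0)^{\mathbb T}\Sigma x^0$ and $t_l=t_{l-1}+\sigma_l^2$. With $\|w_0\|^2=t_0$, the computation in (21) gives $\mathcal E=\omega-\frac\gamma2\int_\lambda^\omega\overline\varphi+o(1)$.

Let $\tau(t)=\tau_l$ on $(t_{l-1},t_l]$, and let $r(t)$ interpolate the $r_l$ linearly, so that $r'=2/\tau$. With $W$ a Brownian motion, consider

$$dz=(r'/r)z\,dt+dW,\qquad z(t_0)\sim N(0,t_0).$$

Then $\zeta(t):=\mathbb E(z/r)^2$ satisfies $\zeta'=1/r^2$. By Girsanov's theorem, the path up to time $t$ has relative entropy $e(t)=\int_{t_0}^t2\zeta/\tau^2$ with respect to the driftless process. The derivative $e'$ is nondecreasing. With $e_l:=e(t_l)-e(t_{l-1})>0$, integration by parts gives

$$\sum_l\tau_le_l=\int_{t_0}^{t_M}r'\zeta=\mathbb Ez(t_M)^2-\mathcal E.\tag{22}$$

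Choose $\Theta(p)$ disjoint noise windows of a sufficiently large constant length, uncorrelated with each other and with $S_0$. Let $N_l=\lceil e_ln/L\rceil$. Select $\sum_lN_l$ distinct windows uniformly at random, and assign type $l$ to $N_l$ of them. In each window of type $l$, place an $m_l$-sparse vector with Rayleigh quotient $\lambda_{m_l}$ and squared norm $s_l/N_l$. Add $\sqrt{s_0}\,x^0$, and let $\pi$ be the law of the resulting unit vector $x$. Then

$$\nu\|x\|_0\le\nu|J|+\sum_l\tau_le_l+o(1).\tag{23}$$

Suppose that $S_0\subseteq U\subseteq S(x)$ and that $U$ meets a fraction $\vartheta_l$ of the windows of type $l$. For large $n$, any $N$ given windows are all selected with probability at most $(n/p)^N$, and $\log|\mathcal U|\ge kL$. Hence $c(U)/n\ge\sum_l\vartheta_le_l$.

Moreover, $t(U):=\|P_U\Sigma^{1/2}x\|^2\le t_0+\sum_l\vartheta_l\sigma_l^2$. Since $e'$ is nondecreasing,

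$$e(t(U))\le\sum_l\int_{t_{l-1}}^{t_{l-1}+\vartheta_l\sigma_l^2}e'\le\sum_l\vartheta_le_l\le c(U)/n.$$

For an arbitrary chain and arbitrary temperatures, apply (6) to the law of $(z(t(U_l)))_l$. Its entropies satisfy $H_l\le e(t(U_l))\le c(U_l)/n$. Therefore $\mathcal P_\pi(x)\ge\mathbb Ez(t_M)^2$. By (22) and (23), $\mathcal V'\ge\mathcal E-\nu|J|-o(1)$. Letting $m_0\to\infty$ in both bounds finishes the proof. □

**Remark 4.1** For tridiagonal noise with off-diagonal entry $\varrho\in(0,1/2)$, we have $\lambda_m=1+2\varrho\cos(\pi/(m+1))$. The minimizing $m$ in $\varphi(u)$ tends to infinity as $u\downarrow\lambda_\infty$. Thus, even without a signal, the formula involves infinitely many cluster sizes, each with its own temperature.

### 4.3 Recovery of a sparse principal component

**Corollary 4.1** *Let $p,L,\nu$ be as in Section 4.2, and let $\Sigma=I+\theta vv^{\mathbb T}$ with a fixed $\theta>0$. Suppose that the unit vector $v$ has $k_0$ nonzero entries of equal modulus, that $k_0L/n\to\alpha\in(0,\infty)$, and that $2<\gamma\le2+2/\theta$. Then global minimizers $\hat x$ of (1), with $A=-\frac1n\sum_jX_jX_j^{\mathbb T}$, satisfy in probability*

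$$\langle\hat x,v\rangle^2\to\begin{cases}\theta(\gamma-2)/2&\text{if }2\alpha<\theta-\log(1+\theta),\\0&\text{if }2\alpha>\theta-\log(1+\theta).\end{cases}$$

**Proof:** Here $S_0=\mathrm{supp}(v)$, all clusters are singletons, and $\varphi(u)=1-1/u$. For $1\le\lambda\le\gamma/(\gamma-2)$, a range that contains $1+\theta$,

$$\Psi(\lambda)=\frac\gamma2\Big(\lambda-1-\log\lambda+\log\frac\gamma{\gamma-2}\Big).$$

Write $s=\|x_{S_0}\|^2$, $\beta=\|x_{S_0}\|_0/k_0$, $q=\langle x,v\rangle^2\le s\beta$ and $r=1-2(1-s)/\gamma$. With the prior and chain of the upper bound above, (20) gives

$$\mathcal P_\pi(x)-\nu\|x\|_0\le h(s,\beta,q)+o(1),\qquad h:=\frac{s+\theta q}r-\frac\gamma2\log r-\gamma\alpha\beta.$$

For fixed $\beta$, the unique maximizer of $h$ has $q=s\beta$ and $s=\theta\beta(\gamma-2)/2$. Its value $\Psi(1+\theta\beta)-\gamma\alpha\beta$ is strictly convex in $\beta$. Thus $h$ has a unique maximizer, with $\beta=1$ in the first case and $\beta=0$ in the second.

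By Theorem 4.2, the optimal value of (1) tends to $-\max h$. Now apply Theorem 4.1 to those vectors of sparsity $O(n/L)$ whose $q$ differs from the claimed limit by at least a fixed amount. By compactness, the supremum of $h$ over them stays below $\max h$. With probability tending to one, none of them is optimal. □

## 5 Conclusions

For Gaussian data with bounded and boundedly invertible covariance, and for $k=o(n)$ with $k\log(p/k)=O(n)$, we have identified the optimal value of an arbitrary sparse problem with a bounded Lipschitz criterion or the PCA criterion. It is the best weighted union bound over nested supports. The formula is explicit for banded Toeplitz noise, and it yields the recovery threshold of (1) for a flat spike. In general it may be hard to evaluate, and we make no claim that the value can be reached in polynomial time. Deciding when it can, and treating non-Gaussian data, are left open.

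## Appendix A

**Proof of Lemma 2.1:** The first assertions of (i) follow from the definition. Monotonicity in $\tau$ and the displayed bounds follow from Jensen's inequality and Hoeffding's lemma. The derivative in $\sqrt h$ is the tilted mean of $G\,\partial_zF$, and the tilt has density at most $e^{2K/\tau}$. This gives the Lipschitz bound.

For (ii), put $Y=F(y,z+\sqrt hG)$, and let $\mathrm{Var}_b$ denote variance under the tilt $e^{bY}$. Differentiation gives

$$-\partial_\tau\mathsf T_{\tau,h}F=\mathsf K_{\tau,h}F=\tau^{-2}\int_0^1a\,\mathrm{Var}_{a/\tau}(Y)\,da.$$

The tilts with parameters $b$ and $b'$ have density ratio at most $e^{2K|b-b'|}$. Hence $\mathsf K_{\tau,h}F\le2K/\tau$ and $\mathrm{Var}_{b'}(Y)\le e^{2K|b-b'|}\mathrm{Var}_b(Y)$, which proves (ii). □

## Appendix B

**Lemma B.1** *In the setting of Section 4.2, there is a constant $C$ such that, with probability tending to one, every global minimizer of (1) has at most $Cn/L$ nonzero entries.*

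**Proof:** Let $\xi\sim N(0,\Sigma)$, and take maxima over unit vectors with at most $m$ nonzero entries. Since $\mathbb E(G^2-2L)_+\le2e^{-L}$,

$$\mathbb E\max_x\langle\xi,x\rangle^2\le2mL+\sum_i\mathbb E(\xi_i^2-2L)_+\le2mL+2n+K|S_0|.$$

For unit vectors $u,u'$ and $\|w\|^2,\|w'\|^2\le K$, we have $\|uw^{\mathbb T}-u'w'^{\mathbb T}\|_F^2\le\|w-w'\|^2+K\|u-u'\|^2$. The Sudakov–Fernique inequality therefore gives

$$\mathbb E\max_x\|Z\Sigma^{1/2}x\|\le\sqrt{Kn}+\mathbb E\max_x\langle\xi,x\rangle.$$

Apply Gaussian concentration and a union bound over $m\le p=e^{o(n)}$. With probability tending to one, for a constant $C'$ and all unit $x$,

$$\|Z\Sigma^{1/2}x\|/\sqrt n\le\sqrt{2L\|x\|_0/n}+C'.$$

Since $\gamma>2$, the objective of (1) exceeds $1$ once $L\|x\|_0/n$ exceeds a large constant. At a coordinate vector it is at most $\nu=o(1)$. □
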